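# Optimal Rates for Information Aggregation by Bayesian Agreement on Directed Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Collina et al. [CGG+25] showed that two Bayesians who keep exchanging posterior means become as accurate as the best linear predictor on their pooled features, whatever their common prior. We ask how many rounds this takes, for $M$ agents who talk along the edges of a strongly connected directed graph $G$. Existing arguments place the worst-case excess squared error after $K$ rounds between $K^{-2}$ and $K^{-1}$.

We determine the exponent for every network. The worst-case excess error is $K^{-\alpha(G)+o(1)}$ with $\alpha(G)=2-2\theta(G)/\pi$. Here $\theta(G)$ measures how narrow a sector can contain the numerical range of a balanced, signed Laplacian of $G$. The rate is $\Theta(K^{-2})$ on every undirected network. On the directed ring it is $\Theta(\min\{1,M/K^{1+2/M}\})$ with absolute constants, and no network on $M$ agents has a smaller exponent. The upper bounds hold for every prior, and the lower bounds use Gaussian priors.

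The same rates hold for binary labels under the cross-entropy loss, with logistic regression on the pooled features as the benchmark.

## 1 Introduction

Forecasters, physicians and learned models often hold different evidence about the same case and cannot hand that evidence over. They can still state a prediction, hear the predictions of others, and revise. For Bayesians with a common prior this process leads to agreement [Aum76, GP82], also when messages travel along a directed network [BV82, PK90]. Approximate agreement takes a number of rounds that does not depend on the prior [Aar05]. The agreed prediction can be poor, however. If the label is the parity of two private fair bits, both agents announce $1/2$ forever.

Collina et al. [CGG+25] found an accuracy guarantee that holds for every prior: two Bayesians eventually match the best bounded linear predictor on their joint features. We study the rate of this guarantee on an arbitrary network. Agent $v\in[M]$ observes $x_v$. In each round the agents speak in turn, and each tells its out-neighbors its posterior mean of the label $Y$. The benchmark is any additive predictor $g=\sum_v g_v(x_v)$ with $\sum_v\|g_v\|_{L^2}\le1$. Let $\mathrm{Err}_G(K)$ be the largest amount by which an agent's mean squared error in round $K$ can exceed that of $g$, over all priors and benchmarks.

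The best upper bounds come from work on chains of least-squares learners, whose proofs use only orthogonality relations that Bayesians also satisfy. The argument of Kearns, Roth and Ryu [KRR26] gives $O(K^{-1/2})$. Bateni et al. [BHH+26a] improved this to $O(K^{-1})$, and proved it tight for agents who use only the latest message. That lower bound does not apply to Bayesians, who remember everything they have heard. For them, standard chain instances [AS15, KRR26] give only $\Omega(K^{-2})$.

### 1.1 Our Contributions

We show that the exponent depends on the network, and we identify it. Table 1 compares the bounds.

| Network | Previous upper bound [BHH+26a] | This work |
|---|---|---|
| Two agents, or any undirected graph | $O(1/K)$ | $\Theta(1/K^2)$ |
| Directed ring on $M$ agents | $O(M/K)$ | $\Theta(\min\{1,M/K^{1+2/M}\})$ |
| Any strongly connected graph | $O(1/K)$ | $K^{-\alpha(G)+o(1)}$ |

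*Table 1: Worst-case excess error after $K$ rounds, for both regression and classification. Constants are absolute for the ring and depend on $G$ in the other rows.*

#### 1.1.1 Regression

The numerical range of a square matrix is $\mathrm{NR}(X)=\{z^*Xz: z\text{ a complex unit vector}\}$. Let $\Sigma_\theta=\{re^{i\psi}:r\ge0,\ |\psi|\le\theta\}$.

**Definition 1 (Angle of a network).** A real $M\times M$ matrix $L$ is *admissible* for $G$ if

- $L_{vu}=0$ unless $u=v$ or $u\to v$ is an edge,
- all row sums and column sums of $L$ are zero, and
- $z^\top Lz>0$ for every nonconstant $z\in\mathbb R^M$.

Its *angle* $\theta(L)\in[0,\pi/2)$ is the least $\theta$ with $\mathrm{NR}(L)\subseteq\Sigma_\theta$. Set
$$\theta(G)=\inf_{L\text{ admissible}}\theta(L),\qquad \alpha(G)=2-\frac{2\theta(G)}{\pi}.$$

The entries of $L$ may have either sign. The agents never use $L$, which appears only in the analysis.

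**Theorem 1 (Upper bound).** *For every admissible $L$ there is a constant $C$ such that, for all $K\ge M$,*
$$\mathrm{Err}_G(K)\le C\,K^{-2+2\theta(L)/\pi}.$$

*Proof Sketch.* An agent's excess error is at most a linear function of the agents' disagreements. Earlier proofs find one round in which the disagreements are small. We average over many such rounds and show that the disagreements partly cancel.

Let $\mathbf f_t$ be the vector of predictions in round $t$. Because agents remember old messages, the matrix with entries $\mathbb E[\mathbf f_t^\top L\mathbf f_s]$ is triangular. Its numerical range lies in the sector of $L$. An $n\times n$ matrix with these two properties has norm at most $O(n^{2\theta/\pi})$ times its largest diagonal entry. The halving induction of [BHH+26a] turns this cancellation into the rate. ∎

The theorem also holds, against linear benchmarks, for agents who run least squares on their own features and all messages received. For bounded labels, messages of $O(\log K)$ bits suffice (Appendix A). The next theorem shows that the exponent cannot be improved on any network.

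**Theorem 2 (Lower bound).** *For every strongly connected $G$ there is $c>0$ with the following property. For every $K\ge1$ there is a Gaussian prior under which $Y$ equals a linear benchmark of norm at most $1$, and every prediction in the first $K$ rounds has mean squared error at least $cK^{-\alpha(G)}$.*

*Proof Sketch.* We prescribe the covariances of the agents' residuals, and then construct observations that produce them. Bayesian updating fixes the covariance of two residuals only when the later speaker has heard the earlier one. Semidefinite duality gives a matrix supported on the non-edges of $G$ whose angle, on vectors of sum zero, is complementary to $\theta(G)$. We multiply it by a power law in the time lag. This creates disagreements that cancel as slowly as Theorem 1 permits. ∎

Together the theorems give $\mathrm{Err}_G(K)=K^{-\alpha(G)+o(1)}$. They give $\Theta(K^{-\alpha(G)})$ whenever the infimum in Definition 1 is attained. Otherwise a factor $K^{o(1)}$ remains undetermined.

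**Proposition 1 (Values of the exponent).** *Every strongly connected graph on $M\ge2$ agents has $1+2/M\le\alpha(G)\le2$. The infimum is attained in the following cases.*

1. *Undirected graphs have $\alpha(G)=2$.*
2. *The directed ring has $\alpha(G)=1+2/M$.*
3. *For a prime $M\equiv3\pmod 4$, the Paley tournament has $\alpha(G)=2-\frac2\pi\arctan(M^{-1/2})$.*

Thus three agents on a ring converge at rate $K^{-5/3}$. The last case shows that a network with no two-way link can have an exponent arbitrarily close to $2$. For the ring we also determine the dependence on $M$.

**Theorem 3 (The ring).** *Let $G$ be the ring $1\to2\to\cdots\to M\to1$. For all $M,K\ge2$, with absolute constants,*
$$\mathrm{Err}_G(K)=\Theta\!\left(\min\left\{1,\frac{M}{K^{1+2/M}}\right\}\right).$$

For $M\ge8$, agents who keep only the latest message have worst-case error $\Theta(\min\{1,M/K\})$ [BHH+26a]. So perfect recall gains a factor of order $K^{2/M}$, which stays bounded until the number of rounds is exponential in $M$.

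#### 1.1.2 Classification

For $Y\in\{0,1\}$ the messages are posterior probabilities. We score them by cross-entropy and compare them with $\sigma(g)$, where $\sigma$ is the sigmoid and $g$ is an additive benchmark.

**Theorem 4 (Classification).** *Theorems 1–3 hold for the excess cross-entropy over $\sigma(g)$. In the lower bounds the observations are Gaussian and $\Pr(Y=1\mid x)=\sigma(g)$.*

### 1.2 Additional Related Work

**Agreement and accuracy.** Frongillo, Neyman and Waggoner [FNW23] and Kong and Schoenebeck [KS23] give conditions on the prior under which agreement recovers the full-information posterior. Like [CGG+25], we restrict the benchmark and leave the prior arbitrary. That paper also treats online adversarial prediction, which we do not.

**Learning on networks.** Mossel, Olsman and Tamuz [MOT16] prove finite convergence for Bayesians who each hold one Gaussian measurement. Bateni et al. [BHH+26b] design networks of least-squares agents that aggregate exactly, at a depth that grows with the number of features. Our network is given, and our bounds do not depend on the dimension. Our hard priors have dimension growing with $K$.

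**Sectors and triangular operators.** Sectors containing the spectrum or numerical range of a directed Laplacian appear in work on consensus and synchronization [AC05, WCQ24]. Lemma 2 is a finite-dimensional relative of classical estimates for Volterra operators [GK70]. Its proof combines the Crouzeix–Palencia theorem [CP17] with the standard device of annihilating a matrix by a Blaschke product [Nik06].

## 2 Preliminaries

For random variables, $\langle U,V\rangle=\mathbb E[UV]$ and $\|U\|^2=\mathbb E[U^2]$. We write $|z|$ for the Euclidean norm, $e_v$ for standard basis vectors, and $\mathbf 1$ for the all-ones vector.

### 2.1 Model, Protocol, and Benchmark

The graph $G$ on $[M]$ is strongly connected, and $M\ge2$. The prior is any joint distribution of $(x_1,\dots,x_M,Y)$ with $\|Y\|<\infty$. In round $t$, agent $v$ speaks at *turn* $n=(t-1)M+v$ and announces
$$f_n=f_{v,t}=\mathbb E\big[Y\mid x_v,\text{ all earlier announcements of agents }u\text{ with }u\to v\big].$$
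Turn $n$ *knows* turn $m$ if $m<n$ and the speaker of $m$ is either the speaker of $n$ or one of its in-neighbors.

A *benchmark of norm at most $B$* is a sum $g=\sum_vg_v(x_v)$ with $\sum_v\|g_v\|\le B$. This includes every linear predictor whose coefficients have $\ell_1$ norm at most $B$, on features with second moments at most $1$. The excess errors are
$$E_n=E_{v,t}=\|Y-f_n\|^2-\|Y-g\|^2,\qquad \mathcal E_t=\max_vE_{v,t}.$$
They may be negative. The quantity $\mathrm{Err}_G(K)$ is the supremum of $\mathcal E_K$ over priors and benchmarks with $B=1$.

### 2.2 Facts About Predictions Used Later

The upper bound uses only the following properties. The first three are the orthogonality facts underlying [KRR26].

**Lemma 1.** *Let $v$ be the speaker of turn $n$.*

- *(a) $Y-f_n$ is orthogonal to $g_v$, to $f_n$, and to $f_m$ whenever $n$ knows $m$.*
- *(b) If $n$ knows $m$, then $\|f_n-f_m\|^2\le E_m-E_n$.*
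- *(c) $E_n\le2\langle Y-f_n,g\rangle$.*
- *(d) $\min_uE_{u,1}\le B^2$.*

*Proof.* The prediction $f_n$ is the orthogonal projection of $Y$ onto a space that contains all the variables in (a). This gives (a), and Pythagoras gives (b) with equality. For (c), expand
$$\|Y-g\|^2=\|Y-f_n\|^2-2\langle Y-f_n,g\rangle+\|f_n-g\|^2.$$
For (d), let $b=\max_u\|f_{u,1}\|$. By (a), $\langle Y,g\rangle=\sum_u\langle f_{u,1},g_u\rangle\le Bb$, so $\|Y-g\|^2\ge\|Y\|^2-2Bb$. The best first-round error is $\|Y\|^2-b^2$. Hence $\min_uE_{u,1}\le2Bb-b^2\le B^2$. ∎

The same proof applies to least-squares agents with memory, when each $g_v$ is linear.

Let the *lag* $d\ge1$ be the least integer such that every turn of round $t+d$ is linked to every turn of round $t$ by a chain of turns, each knowing the next. Strong connectivity gives $d\le M-1$, and the ring has $d=1$. By (b) and (d), each $E_{v,t}$ is non-increasing in $t$, and
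$$\mathcal E_{t+d}\le\min_vE_{v,t},\qquad \mathcal E_{d+1}\le B^2.\tag{1}$$
For an edge $u\to v$, the turn of $v$ in round $t+1$ knows the turns of both $u$ and $v$ in round $t$. So (b), (1) and the triangle inequality give
$$\|f_{u,t}-f_{v,t}\|^2\le4(\mathcal E_t-\mathcal E_{t+d+1}).\tag{2}$$

### 2.3 The Angle of a Network

*Proof of Proposition 1.* For a directed cycle of length $\ell\ge2$, consider the matrix with $L_{vv}=1$ on its vertices and $L_{vu}=-1$ on its edges $u\to v$. Its quadratic form is $\frac12\sum(z_u-z_v)^2$, summed over the cycle. It is normal, with nonzero eigenvalues $1-e^{2\pi ik/\ell}$ for $0<k<\ell$. So the smallest sector containing its numerical range is $\Sigma_{\pi/2-\pi/\ell}$.

Every edge of $G$ lies on a cycle of length at most $M$. Summing the matrices of these cycles gives an admissible matrix of angle at most $\pi/2-\pi/M$. In an undirected graph, the cycles of length $2$ give angle $0$. On the ring, zero row and column sums force all edge weights to be equal, so the cycle matrix is optimal.

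In the Paley tournament, $u\to v$ when $v-u$ is a nonzero square modulo $M$. The maps $x\mapsto bx+c$, with $b$ a nonzero square, act transitively on the edges. Averaging an admissible matrix over them does not increase its angle, and yields a positive multiple of the ordinary Laplacian. That matrix is circulant. By the quadratic Gauss sum, its nonzero eigenvalues are $(M\pm i\sqrt M)/2$. ∎

## 3 Upper Bound for Every Network

Fix an admissible $L$, and write $\theta=\theta(L)$ and $\alpha=2-2\theta/\pi\in(1,2]$.

### 3.1 Triangular Matrices in a Sector

We use the theorem of Crouzeix and Palencia [CP17]: if $X$ is a square matrix and $h$ is holomorphic near $\mathrm{NR}(X)$, then
$$\|h(X)\|_{\rm op}\le(1+\sqrt2)\max_{\mathrm{NR}(X)}|h|.$$

**Lemma 2.** *Let $T$ be a real triangular $n\times n$ matrix with $\mathrm{NR}(T)\subseteq\Sigma_\theta$ and diagonal entries at most $\varepsilon$, where $\varepsilon>0$. Then $\mathbf 1^\top T\mathbf 1\le10\,\varepsilon\, n^{1+2\theta/\pi}$.*

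*Proof.* If $\theta=0$, then $T$ is symmetric, hence diagonal, and the claim is clear. Otherwise put $p=\pi/(2\theta)>1$ and $X=T+\varepsilon I$. The eigenvalues $\lambda_1,\dots,\lambda_n$ of $X$ lie in $[\varepsilon,2\varepsilon]$. Its numerical range lies in the interior of $\Sigma_\theta$, where $\operatorname{Re}z^p>0$. On that interior define
$$b(z)=\prod_{j=1}^n\frac{z^p-\lambda_j^p}{z^p+\lambda_j^p}.$$
This is the characteristic polynomial of $X$ times a holomorphic function, so $b(X)=0$. Hence $X=h(X)$ for $h(z)=z(1-b(z))$.

Each factor of $b$ has modulus at most $1$ and differs from $1$ by at most $2(2\varepsilon)^p/|z|^p$. Using $\min\{1,x\}\le x^{1/p}$,
$$|1-b(z)|\le2\min\left\{1,\frac{n(2\varepsilon)^p}{|z|^p}\right\}\le\frac{4\varepsilon n^{1/p}}{|z|}.$$
So $|h|\le4\varepsilon n^{1/p}$, and $\|X\|_{\rm op}\le10\varepsilon n^{1/p}$. Finally, $\mathbf 1^\top T\mathbf 1\le n\|X\|_{\rm op}$. ∎

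### 3.2 Disagreements Cancel Across Rounds

Let $\mathbf f_t=(f_{1,t},\dots,f_{M,t})$. For a random vector $\mathbf h\in\mathbb R^M$, define its *disagreement* $\mathcal D(\mathbf h)=\mathbb E[\mathbf h^\top L\mathbf h]$.

**Lemma 3.** *Let $J$ be a set of $n$ rounds with $\mathcal D(\mathbf f_t)\le\varepsilon$ for $t\in J$, where $\varepsilon>0$. Then $\bar{\mathbf f}=\frac1n\sum_{t\in J}\mathbf f_t$ satisfies $\mathcal D(\bar{\mathbf f})\le10\,\varepsilon\,n^{1-\alpha}$.*

*Proof.* Set $T_{ts}=\mathbb E[\mathbf f_t^\top L\mathbf f_s]$ for $t,s\in J$. If $s<t$ and $L_{vu}\ne0$, Lemma 1(a) gives $\langle f_{v,t},f_{u,s}\rangle=\langle Y,f_{u,s}\rangle$. Since the columns of $L$ sum to zero,
$$T_{ts}=\sum_u\langle Y,f_{u,s}\rangle\sum_vL_{vu}=0\qquad(s<t).$$
So $T$ is triangular, with diagonal entries $\mathcal D(\mathbf f_t)$.

For a complex vector $\zeta$, put $\mathbf h=\sum_s\zeta_s\mathbf f_s$. Then $\zeta^*T\zeta=\mathbb E[\mathbf h^*L\mathbf h]$, which lies in the closed convex cone $\Sigma_\theta$. Now apply Lemma 2 to $\mathcal D(\bar{\mathbf f})=\mathbf 1^\top T\mathbf 1/n^2$. ∎

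### 3.3 The Induction

Choose positive constants $R$ and $\Lambda$, depending only on $G$ and $L$, such that
$$(z_u-z_v)^2\le R\,z^\top Lz\quad\text{for all }z,u,v,\qquad\quad \mathcal D(\mathbf f_t)\le\Lambda(\mathcal E_t-\mathcal E_{t+d+1}).\tag{3}$$
The first exists because the form $z^\top Lz$ is unchanged by adding constants and is positive definite on $\mathbf 1^\perp$. The second follows from (2), since $z^\top Lz$ is at most a constant times $\sum_{u\to v}(z_u-z_v)^2$.

**Lemma 4.** *Let $K\ge4(d+1)$ and $s=\lfloor K/2\rfloor$. If $\mathcal E_K>0$, then*
$$\mathcal E_K^2\le C_0B^2\,\mathcal E_s\,K^{-\alpha},\qquad C_0=2560\,R\Lambda(d+1).$$

*Proof.* There are at least $K/4$ rounds $t$ with $s\le t\le K-d-1$. By (3), their disagreements sum to at most
$$\Lambda(d+1)(\mathcal E_s-\mathcal E_K)\le\Lambda(d+1)\mathcal E_s.$$
So a set $J$ of at least $K/8$ of them has $\mathcal D(\mathbf f_t)\le\varepsilon:=8\Lambda(d+1)\mathcal E_s/K$.

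Let $v$ attain the maximum in $\mathcal E_K$. For $t\in J$, Lemma 1(c) and (a) give
$$\mathcal E_K\le E_{v,t}\le2\sum_u\langle Y-f_{v,t},g_u\rangle=2\sum_u\langle f_{u,t}-f_{v,t},g_u\rangle.$$
The right side is linear in $\mathbf f_t$. Averaging over $J$, and then applying Cauchy–Schwarz and (3), yields $\mathcal E_K\le2B\sqrt{R\,\mathcal D(\bar{\mathbf f})}$. By Lemma 3,
$$\mathcal D(\bar{\mathbf f})\le10\varepsilon(K/8)^{1-\alpha}\le80\,\varepsilon K^{1-\alpha}.$$
Substituting the value of $\varepsilon$ proves the claim. ∎

We finish with the halving induction of [BHH+26a].

*Proof of Theorem 1.* Let
$$C=\max\{16(d+1)^2,\ 9C_0\}.\tag{4}$$
We show that $\mathcal E_K\le CB^2K^{-\alpha}$ for all $K\ge d+1$. For $K<4(d+1)$ this follows from (1). For larger $K$ we may assume $\mathcal E_K>0$. Since $s=\lfloor K/2\rfloor\ge\max\{K/3,d+1\}$, the induction hypothesis gives $\mathcal E_s\le9CB^2K^{-\alpha}$. Lemma 4 then gives
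$$\mathcal E_K^2\le9C_0C\,B^4K^{-2\alpha}\le(CB^2K^{-\alpha})^2.\qquad∎$$

## 4 Lower Bound for Every Network

Fix $K$, and let $D=KM$ be the number of turns. We first reduce the problem to finding a $D\times D$ matrix. We then build that matrix from two parts, one describing the network and one describing time.

### 4.1 From a Covariance Matrix to a Prior

**Lemma 5.** *Let $Q$ be a positive definite $D\times D$ matrix with diagonal $\tau_1<\dots<\tau_D$, such that $Q_{nm}=\tau_m$ whenever $n$ knows $m$. Fix agents $u_*\ne v_*$. Suppose that*

- *$(\sum_nz_n)^2\le B_0^2\,z^\top Qz$ for all $z\in\mathbb R^D$, and*
- *$(\sum_tz_{v_*,t})^2\le B_1^2\,z^\top Qz$ for all $z$ supported on the turns of $u_*$ and $v_*$.*

*Then there is a centered Gaussian prior under which $Y$ is a linear benchmark of norm at most $1$, and*
$$\|Y-f_n\|^2\ge\frac1{\tau_D(B_0+2B_1)^2}\qquad(n\le D).$$

*Proof.* Let $q_1,\dots,q_D$ be centered Gaussians with covariance $Q$, and let $H$ be their span. Let $Y\in H$ be the element with $\langle Y,q_n\rangle=1$ for all $n$. The first hypothesis says that $\|Y\|\le B_0$. For each agent $w$, let $V_w$ be the orthogonal complement in $H$ of $\{q_n:n\text{ is a turn of }w\}$. The observation $x_w$ is a basis of $V_w$.

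*The benchmark.* By the second hypothesis and Riesz representation, some $g_{u_*}\in H$ of norm at most $B_1$ has inner product $0$ with $q_n$ on the turns of $u_*$, and $1$ on the turns of $v_*$. Then $g_{u_*}\in V_{u_*}$ and $g_{v_*}:=Y-g_{u_*}\in V_{v_*}$. So $Y$ is a linear benchmark of norm at most $B_0+2B_1$.

*The predictions.* We show by induction that $f_n=Y-q_n/\tau_n$. Let $w$ speak at turn $n$. All variables are centered and jointly Gaussian, so $Y-f_n$ is the projection of $Y$ onto
$$N=\{\rho\in H:\rho\perp V_w,\text{ and }\rho\perp f_m\text{ for every message }f_m\text{ that }w\text{ has received}\}.$$
For $m<n$, the induction hypothesis gives $\langle q_k,f_m\rangle=1-Q_{km}/\tau_m$, which vanishes if $k$ knows $m$. So $N$ contains $q_k$ for every turn $k\ge n$ of $w$.

These vectors span $N$. Otherwise $N$ contains a nonzero combination $\rho=\sum_ka_kq_k$ over turns $k<n$ of $w$. Take the least $k$ with $a_k\neq0$. Some in-neighbor of $w$ speaks at a turn $m$ with $k<m<k+M\le n$. All later turns of $w$ know $m$, so
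$$\langle\rho,f_m\rangle=a_k(1-Q_{km}/\tau_m).$$
This is nonzero, because $Q_{km}\le\sqrt{\tau_k\tau_m}<\tau_m$. That contradicts $\rho\in N$.

For every turn $k\ge n$ of $w$ we have $\langle Y-q_n/\tau_n,q_k\rangle=0$. So the projection of $Y$ onto $N$ is $q_n/\tau_n$, completing the induction. Thus $\|Y-f_n\|^2=1/\tau_n$. Dividing $Y$ by $B_0+2B_1$ proves the lemma. ∎

### 4.2 The Dual Matrix

Say that a matrix $A^\circ$ *avoids* $G$ if $A^\circ_{vu}=0$ whenever $u=v$ or $u\to v$.

**Lemma 6.** *Suppose $\theta=\theta(G)>0$. There are real matrices $A,A^\circ$ and agents $u_*\ne v_*$ such that*

1. *$\mathrm{NR}(A)\subseteq\Sigma_{\pi/2-\theta}$;*
2. *$A^\circ$ avoids $G$, and $A^\circ-A=p\mathbf 1^\top+\mathbf 1r^\top$ for some vectors $p,r$;*
3. *$(e_{v_*}-e_{u_*})^\top A(e_{v_*}-e_{u_*})>0$.*

*Proof.* Let $\mathcal U$ be the space of real matrices with zero row and column sums. Let $\mathcal S$ be the space of real matrices satisfying the support condition in Definition 1. For $X\in\mathcal U$ with symmetric part $X_+$ and skew part $X_-$, and for $0<\psi<\pi/2$, put
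$$\Phi_\psi(X)=\sin\psi\,X_++i\cos\psi\,X_-.$$
This is a real-linear bijection from $\mathcal U$ onto the Hermitian matrices that annihilate $\mathbf 1$. We have
$$z^*\Phi_\psi(X)z=\sin\psi\operatorname{Re}(z^*Xz)-\cos\psi\operatorname{Im}(z^*Xz),$$
and conjugating $z$ flips the sign of the imaginary part. So $\Phi_\psi(X)\succeq0$ exactly when $\mathrm{NR}(X)\subseteq\Sigma_\psi$.

If $\Phi_\theta(L)$ were positive definite on $\mathbf 1^\perp$ for some $L\in\mathcal S\cap\mathcal U$, then $L$ would be admissible with angle below $\theta(G)$. Hence the subspace $\Phi_\theta(\mathcal S\cap\mathcal U)$ misses the open cone of positive definite forms on $\mathbf 1^\perp$. By separation, it is orthogonal to some nonzero $Z\succeq0$ with $Z\mathbf 1=0$. Write $Z=\Phi_{\pi/2-\theta}(A)$ with $A\in\mathcal U$. This gives the first claim.

For $L\in\mathcal S\cap\mathcal U$,
$$0=\operatorname{tr}(Z\Phi_\theta(L))=\sin\theta\cos\theta\sum_{u,v}A_{vu}L_{vu}.$$
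So $A\in\mathcal S^\perp+\mathcal U^\perp$. The space $\mathcal S^\perp$ consists of the matrices avoiding $G$, and $\mathcal U^\perp$ consists of the matrices $p\mathbf 1^\top+\mathbf 1r^\top$. This gives the second claim.

Finally, $A_+\succeq0$, and $A_+\neq0$ because $\operatorname{tr}Z>0$. Since $A_+\mathbf 1=0$ and the vectors $e_v-e_u$ span $\mathbf 1^\perp$, the third claim follows. ∎

### 4.3 A Kernel with Long Memory

Fix $a\in(0,1)$. Let $\xi$ be the difference of two independent uniform variables on $[0,1]$, and put $\gamma_j=\mathbb E|j+\xi|^{-a}$ for $j\in\mathbb Z$. This sequence is even, and it is decreasing and convex on $j\ge1$. Put $c_0=\gamma_0/2$, $c_j=\gamma_j$ for $j>0$, and $c_j=0$ for $j<0$.

For finitely supported sequences of vectors $z_t\in\mathbb R^M$ and of scalars $y_t$, define
$$\mathcal C_X(z)=\sum_{s\le t}c_{t-s}\,z_t^\top Xz_s,\qquad \mathcal C(y)=\sum_{s\le t}c_{t-s}\,y_ty_s=\frac12\sum_{s,t}\gamma_{t-s}\,y_ty_s.$$

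**Lemma 7.** *If $X$ is real and $\mathrm{NR}(X)\subseteq\Sigma_{\pi a/2}$, then $\mathcal C_X\ge0$. Also $\mathcal C\ge0$, and for $y$ supported on $[K]$,*
$$\mathcal C(y)\ge\tfrac12K^{-a}\Big(\sum_ty_t\Big)^2.$$

*Proof.* View $z$ as the step function equal to $z_t$ on $(t-1,t]$. Then
$$\mathcal C_X(z)=\iint_{x'<x}(x-x')^{-a}\,z(x)^\top Xz(x')\,dx'\,dx.$$
Insert the factor $e^{-\epsilon(x-x')}$. By Plancherel's theorem, the integral becomes
$$\frac{\Gamma(1-a)}{2\pi}\int_{\mathbb R}(\epsilon+i\nu)^{a-1}\,\hat z(\nu)^*X\hat z(\nu)\,d\nu.$$
The first factor in the integrand lies in $\Sigma_{\pi(1-a)/2}$ and the second in $\Sigma_{\pi a/2}$. So their product has nonnegative real part. Letting $\epsilon\to0$ gives $\mathcal C_X\ge0$. The scalar case gives $\mathcal C\ge0$.

The last claim is Pólya's argument. On $|x|\le K$ we have $|x|^{-a}=K^{-a}+(|x|^{-a}-K^{-a})_+$. The second term is convex and non-increasing in $|x|$ and vanishes at infinity. So it is a nonnegative mixture of tent functions $(h-|x|)_+$, each of which is a positive semidefinite kernel. Dropping this term from $2\mathcal C(y)=\iint|x-x'|^{-a}y(x)y(x')\,dx'\,dx$ leaves $K^{-a}(\sum_ty_t)^2$. ∎

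### 4.4 The Construction

For a turn $n$ in round $t$, set
$$\tau_n=M(K+M)+Mt+n,\qquad\text{so that}\qquad\tau_D\le3M(K+M).$$
For $z\in\mathbb R^D$, let $z_t\in\mathbb R^M$ be its block in round $t$. Define its tail sums and round sums by
$$S_n=\sum_{m\ge n}z_m,\qquad U_t=S_{(t-1)M+1},\qquad\mu_t=\mathbf 1^\top z_t.$$
Summing over the increments of $\tau$ gives
$$W(z):=\sum_{n,m}\tau_{\min(n,m)}z_nz_m=M(K+M)U_1^2+M\sum_{t=1}^KU_t^2+\sum_{n=1}^DS_n^2.\tag{5}$$
In particular, $|z|^2\le4W(z)$. Extend $U$ and $\mu$ by zero outside $[K]$. Write $(\nabla U)_t=U_t-U_{t+1}$, and let $\delta_0$ be the unit mass at $0$. Then
$$\mu=\nabla U+U_1\delta_0.\tag{6}$$

Given $A^\circ$ avoiding $G$, define a symmetric $D\times D$ matrix $F$ with zero diagonal as follows. If $m<n$, where $m$ is the turn of $u$ in round $s$ and $n$ is the turn of $v$ in round $t$, set
$$F_{nm}=\gamma_{t-s}A^\circ_{vu}.$$
Then $F_{nm}=0$ whenever $n$ knows $m$. Separating the pairs of turns in the same round gives, for any matrix $A$,
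$$z^\top Fz-2\mathcal C_A(z)=2\,\mathcal C_{A^\circ-A}(z)+\gamma_0\sum_t\sum_{u<v}(A^\circ_{vu}-A^\circ_{uv})z_{u,t}z_{v,t}.\tag{7}$$

**Lemma 8.** *Let $A$ be real with $\mathrm{NR}(A)\subseteq\Sigma_{\pi a/2}$, let $A^\circ$ avoid $G$, and let $\eta=(e_{v_*}-e_{u_*})^\top A(e_{v_*}-e_{u_*})>0$. Suppose $\kappa>0$ satisfies, for all $z$,*
$$\kappa\,\big|z^\top Fz-2\mathcal C_A(z)\big|\le\tfrac12W(z),\qquad\kappa A_{u_*u_*}\,\mathcal C(\mu)\le\tfrac14W(z).\tag{8}$$
*Then there is a Gaussian prior as in Lemma 5 under which every prediction in the first $K$ rounds has error at least*
$$\left(12+\frac{48M(K+M)K^a}{\kappa\eta}\right)^{-1}.$$

*Proof.* Put $Q_{nm}=\tau_{\min(n,m)}+\kappa F_{nm}$. It has the entries required in Lemma 5. By (8),
$$z^\top Qz\ge\tfrac12W(z)+2\kappa\,\mathcal C_A(z).$$
Since $\mathcal C_A\ge0$, the matrix $Q$ is positive definite. By (5) we may take $B_0^2=2/(M(K+M))$.

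Let $z$ be supported on the turns of $u_*$ and $v_*$, and put $y_t=z_{v_*,t}$. Then $y_t(e_{v_*}-e_{u_*})=z_t-\mu_te_{u_*}$. As $\mathcal C_A$ is a nonnegative quadratic form,
$$\kappa\eta\,\mathcal C(y)\le2\kappa\,\mathcal C_A(z)+2\kappa A_{u_*u_*}\mathcal C(\mu)\le z^\top Qz.$$
By Lemma 7 we may take $B_1^2=2K^a/(\kappa\eta)$. Apply Lemma 5, using $(B_0+2B_1)^2\le2B_0^2+8B_1^2$. ∎

*Proof of Theorem 2.* First suppose $\theta(G)=0$. Take $Q_{nm}=\tau_{\min(n,m)}$, which is a form of the usual chain instance, and any two agents. Since $(\sum_tz_{v_*,t})^2\le K|z|^2\le4KW(z)$, Lemma 5 applies with $B_0=1$ and $B_1^2=4K$. It gives error $\Omega(K^{-2})$.

Now suppose $\theta(G)>0$. Put $a=1-2\theta(G)/\pi$, so that $\pi a/2=\pi/2-\theta(G)$ and $\alpha(G)=1+a$. Take $A,A^\circ,u_*,v_*$ from Lemma 6. We check (8) with $\kappa$ independent of $K$. Implied constants below depend only on $G$.

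The sequence $c$ is bounded and has finite total variation. By (6), its convolution with $\mu$ is $c*\mu=(\nabla c)*U+U_1c$. Young's inequality gives
$$\sum_{t=1}^K(c*\mu)_t^2=O\big(|U|^2+KU_1^2\big)=O(W(z)).$$
The same bound holds for the reversed sequence $\check c_j=c_{-j}$. By Lemma 6,
$$\mathcal C_{A^\circ-A}(z)=\sum_{t=1}^K(p^\top z_t)(c*\mu)_t+\sum_{s=1}^K(r^\top z_s)(\check c*\mu)_s.$$
By Cauchy–Schwarz and $|z|^2\le4W(z)$, this is $O(W(z))$ in absolute value. So is $\mathcal C(\mu)=\sum_t\mu_t(c*\mu)_t$. The last term of (7) is $O(|z|^2)=O(W(z))$.

Hence (8) holds for a small $\kappa$ depending only on $G$. Lemma 8 gives error $\Omega(K^{-1-a})$. ∎

## 5 The Directed Ring

We prove Theorem 3 by tracking the dependence on $M$ in both arguments. All implied constants in this section are absolute.

### 5.1 Upper Bound

Take the cycle matrix from Section 2.3. It has $\alpha=1+2/M$ and $z^\top Lz=\frac12\sum_v(z_v-z_{v-1})^2$, with indices modulo $M$. Any two agents are joined by an arc of at most $M/2$ edges, so Cauchy–Schwarz allows $R=M$ in (3).

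The lag is $d=1$. Within a round, Lemma 1(b) telescopes to
$$\sum_{v=2}^M\|f_{v,t}-f_{v-1,t}\|^2\le E_{1,t}-E_{M,t}\le\mathcal E_t-\mathcal E_{t+2}.$$
Bounding the edge $M\to1$ by (2) then allows $\Lambda=5/2$. So the constant in (4) is $O(M)$. Together with (1), this proves the upper bound for all $K\ge2$.

### 5.2 Lower Bound

The case $M=2$ is covered by Theorem 2. Let $M\ge3$, and put $a=2/M$ and $\varphi=\pi/M$. Define
$$A_{vu}=\cos\big(2\varphi(v-u)-\varphi\big),\qquad A^\circ=A-\cos\varphi\,\mathbf 1\mathbf 1^\top.$$
This places the agents at equally spaced points of a circle, as the lower bound of [BHH+26a] does with its features.

The matrix $A^\circ$ vanishes when $v-u\equiv0,1\pmod M$, so it avoids the ring. The matrix $A$ is circulant, with nonzero eigenvalues $\frac M2e^{\pm i\varphi}$. Hence $\mathrm{NR}(A)\subseteq\Sigma_{\pi a/2}$. Choosing $v_*-u_*=\lfloor M/2\rfloor$ gives
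$$\eta=2\cos\varphi\,\big(1-\cos(2\varphi\lfloor M/2\rfloor)\big)\ge1.$$

**Lemma 9.** *Condition (8) holds with $\kappa=\Omega(M^2)$.*

*Proof.* We have $\mathcal C_{A^\circ-A}(z)=-\cos\varphi\,\mathcal C(\mu)$ and $A_{u_*u_*}\le1$. So it suffices to bound $\mathcal C(\mu)$ and the last term of (7) by $O(W(z)/M^2)$.

*The round sums.* By (6) and $\mathcal C\ge0$,
$$\mathcal C(\mu)\le2\mathcal C(U_1\delta_0)+2\mathcal C(\nabla U)=\gamma_0U_1^2+\sum_{s,t}(2\gamma_{t-s}-\gamma_{t-s+1}-\gamma_{t-s-1})U_tU_s.$$
By convexity, the second differences of $\gamma$ at $j\ge2$ have one sign, and their absolute values sum to $\gamma_1-\gamma_2$. So the sum of the absolute second differences over $\mathbb Z$ is at most $4|\gamma_0-\gamma_1|+4|\gamma_1-\gamma_2|$. This is $O(a)$, because $\gamma_0,\gamma_1,\gamma_2$ are smooth functions of $a\in[0,2/3]$ that equal $1$ at $a=0$. By (5),
$$\mathcal C(\mu)=O\big(U_1^2+|U|^2/M\big)=O(W(z)/M^2).$$

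*Pairs in one round.* Let $h(j)=\sin(2\varphi|j|)$ and $P_{vu}=h(v-u)$. The last term of (7) equals $\gamma_0\sin\varphi\sum_tz_t^\top Pz_t$. Write $S_{v,t}=S_{(t-1)M+v}$ and $s_t^2=\sum_vS_{v,t}^2$. Split $z_t=z'+z''$, where
$$z'=\sum_{v=2}^MS_{v,t}(e_v-e_{v-1}),\qquad z''=U_te_1-U_{t+1}e_M.$$
In absolute value, $h$ is at most $1$ and its first differences are at most $2\varphi$. Its second differences are at most $4\varphi$ at $j=0$ and at most $4\varphi^2$ elsewhere. With $b_t=|U_t|+|U_{t+1}|$, these bounds give
$$|z'^\top Pz'|\le(4\varphi+4M\varphi^2)s_t^2,\qquad|z'^\top Pz''|\le2\varphi\sqrt M\,s_tb_t,\qquad|z''^\top Pz''|\le b_t^2.$$
Hence $|z_t^\top Pz_t|=O(s_t^2/M+b_t^2)$. Sum over $t$ and multiply by $\gamma_0\sin\varphi=O(1/M)$. By (5), the result is $O(W(z)/M^2)$. ∎

Lemma 8 now gives error
$$\Omega\!\left(\Big(1+\frac{(K+M)K^{2/M}}{M}\Big)^{-1}\right).$$
For $K\le M$ this is $\Omega(1)$, since $M^{2/M}\le3$. For $K\ge M$ it is $\Omega(M/K^{1+2/M})$. This completes the proof of Theorem 3. ∎

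## 6 Classification Results

We prove Theorem 4. Let $Y\in\{0,1\}$, and let $\mathcal L(p)=-\mathbb E[Y\ln p+(1-Y)\ln(1-p)]$. Write $\mathrm H$ for the binary entropy and $\mathrm{kl}$ for the binary relative entropy. Pinsker's inequality states that $\mathrm{kl}(p,p')\ge2(p-p')^2$.

### 6.1 Upper Bounds

Redefine $E_n=2\big(\mathcal L(f_n)-\mathcal L(\sigma(g))\big)$. Sections 3 and 5.1 use the errors only through Lemma 1, so it suffices to verify that lemma.

Part (a) is unchanged. If $n$ knows $m$, then
$$\mathcal L(f_m)-\mathcal L(f_n)=\mathbb E\,\mathrm{kl}(f_n,f_m)\ge2\|f_n-f_m\|^2,$$
which gives (b). The inequality $\ln(1+e^z)\ge pz+\mathrm H(p)$ shows that, for every $[0,1]$-valued random variable $p$,
$$\mathcal L(\sigma(g))=\mathbb E[\ln(1+e^g)-Yg]\ge\mathbb E\,\mathrm H(p)-\langle Y-p,g\rangle.$$
Taking $p=f_n$ gives (c), since $\mathcal L(f_n)=\mathbb E\,\mathrm H(f_n)$.

For (d), let $b=\max_u\|f_{u,1}-\frac12\|$. Taking $p=\frac12$ and using (a) gives $\mathcal L(\sigma(g))\ge\ln2-Bb$. Pinsker's inequality gives $\min_u\mathcal L(f_{u,1})\le\ln2-2b^2$. So $\min_uE_{u,1}\le2Bb-4b^2\le B^2$.

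### 6.2 Lower Bounds

Bateni et al. [BHH+26a] transfer Gaussian regression instances to agents who fit linear logits. We need the following counterpart for Bayesians.

**Lemma 10.** *Take a centered Gaussian instance whose label is a linear benchmark $g$ of norm at most $1$, with announcements $f_n$. Keep the observations and draw a binary label with $\Pr(Y=1\mid x)=\sigma(g)$. Then the new announcements $p_n$ satisfy*
$$\mathcal L(p_n)-\mathcal L(\sigma(g))\ge\tfrac1{100}\|g-f_n\|^2.$$

*Proof.* We show by induction that each speaker has the same information in both instances. If this holds at turn $n$, then $r=g-f_n$ is a centered Gaussian independent of that information. So $p_n=\psi_n(f_n)$, where $\psi_n(s)=\mathbb E\,\sigma(s+r)$ is strictly increasing. Thus $p_n$ and $f_n$ determine each other, and the induction continues.

Assume $\|r\|>0$, since otherwise the claim is trivial. By independence and Gaussian integration by parts,
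$$\langle\sigma(g)-p_n,r\rangle=\mathbb E[\sigma(g)r]=\|r\|^2\,\mathbb E\,\sigma'(g).$$
Since $\|g\|\le1$, Chebyshev's inequality gives $\mathbb E\,\sigma'(g)\ge\frac34\sigma'(2)\ge\frac3{40}$. By Cauchy–Schwarz, $\|\sigma(g)-p_n\|\ge\frac3{40}\|r\|$. Therefore
$$\mathcal L(p_n)-\mathcal L(\sigma(g))=\mathbb E\,\mathrm{kl}(\sigma(g),p_n)\ge2\left(\tfrac3{40}\right)^2\|r\|^2\ge\tfrac1{100}\|r\|^2.\qquad∎$$

Applying Lemma 10 to the priors of Sections 4.4 and 5.2 completes the proof of Theorem 4.

## Appendix A. Rounded Messages

**Proposition 2.** *Let $Y\in[0,1]$, $B\ge1$ and $K\ge M$. Suppose each agent announces its posterior mean rounded to the nearest multiple of $\delta=K^{-4}$. For every admissible $L$, the excess squared error in round $K$ is at most $C'B^2K^{-2+2\theta(L)/\pi}$, where $C'$ depends only on $G$ and $L$.*

*Proof.* Let $f_n$ be the unrounded posterior mean given the rounded messages. The residual $Y-f_n$ is still orthogonal to $g_v$ and $f_n$, so Lemma 1(c) and (d) hold. If $n$ knows $m$, the residual is orthogonal to the rounding of $f_m$, so $|\langle Y-f_n,f_m\rangle|\le\delta$. This gives $\|f_n-f_m\|^2\le E_m-E_n+2\delta$. Hence the shifted errors $E'_n=E_n-2\delta n$ satisfy (b), (c) and (d). Let $\mathcal E'_t$ be their maximum in round $t$.

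In Lemma 3, the entries of $T$ below the diagonal now have absolute value at most $\lambda\delta$, where $\lambda=\sum_{u,v}|L_{vu}|$. Let $Z$ be the symmetric matrix with zero diagonal that agrees with $T$ below the diagonal. Then $n\lambda\delta I-Z$ is positive semidefinite. Adding it to $T$ gives a triangular matrix with numerical range in $\Sigma_\theta$, and does not decrease $\mathbf 1^\top T\mathbf 1$. So Lemma 3 holds with $\varepsilon+n\lambda\delta$ in place of $\varepsilon$.

For $4(d+1)\le k\le K$ with $\mathcal E'_k>0$, the proof of Lemma 4 now gives
$$(\mathcal E'_k)^2=O\big(B^2(\mathcal E'_{\lfloor k/2\rfloor}+k^2\delta)\,k^{-\alpha}\big).$$
Since $k^2\delta\le B^2k^{-\alpha}$, the induction in Theorem 1 goes through with a larger constant. Undoing the shift adds at most $2MK\delta=2MK^{-3}$. Rounding the final prediction adds at most $\delta^2$. ∎
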